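# How Often Must Randomized Unpivoted QLP Orthonormalize? A Sharp Accuracy Law for Every Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power iteration in Randomized Unpivoted QLP (RU-QLP) takes $2q+1$ products with a matrix $A$ and its transpose. To limit rounding errors, one is usually advised to orthonormalize every few steps. We determine what each such choice achieves. Suppose that unpivoted QR is applied after products $t_1<\dots<t_r=2q+1$, and put $t_0=0$. With unit roundoff $u$, the worst-case attainable accuracy is $u^{1/b}\|A\|$ up to a polynomial factor, where
$$b=\max_\nu\max\{(t_\nu-t_{\nu-1})/2,\ t_\nu-2t_{\nu-1}\}.$$
The upper bound is a forward error bound for every matrix, with no assumption on gaps, rank or conditioning. The matching lower bound holds for every schedule, in ordinary round-to-nearest arithmetic, on an explicit $8\times8$ matrix. It follows that every second QR factorization can be dropped while the error stays linear in $u$. More generally, $r$ factorizations placed after products $b,3b,5b,\dots$ reach $u^{(2r-1)/(2q+1)}$, and no placement does better. The gain comes from the nested structure of unpivoted QR, and it disappears if the basis is rotated.

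## I. Introduction

Randomized low-rank factorizations are fast largely because their work is concentrated in matrix products. The RU-QLP decomposition of Kaloorazi et al. [1], [2] uses nothing else except unpivoted QR factorizations. Its accuracy is raised by a power iteration, which computes an orthonormal basis of $(A^TA)^qA^T\Phi$ for a Gaussian matrix $\Phi$. In floating-point arithmetic there are two standard ways to do this:

1. Orthonormalize once, at the end. By a well-known rule of thumb [3, Remark 4.3], singular values below $u^{1/(2q+1)}\|A\|$ are then lost.
2. Orthonormalize after every product, which costs $2q+1$ QR factorizations.

Section III-B of [1], like [4], recommends a compromise in which the basis is orthonormalized only occasionally. It does not say where the factorizations should go or what accuracy results. We answer both questions.

The obvious guess is that runs of $j$ consecutive products give accuracy $u^{1/j}$. This is correct for the first run. Later runs, however, can be twice as long with no change in the exponent.

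### A. Contributions

We attach a number $b$ to each schedule of orthonormalizations and prove the following.

- The computed low-rank approximation is within $(Cu)^{1/b}\|A\|$ of the one that exact arithmetic would produce from the same $\Phi$. The factor $C$ is polynomial in the dimensions, linear in the number of products, and independent of the singular values. Corresponding bounds hold for the subspaces (Theorems 1 and 2).
- The exponent $1/b$ is optimal for every schedule (Theorem 3). The proof follows the actual roundings of binary arithmetic, so it needs no adversarially chosen errors.
- If each QR factorization is followed by a fixed rotation, the exponent can be no better than the obvious guess (Theorem 4).
- An error linear in $u$ requires $q+1$ factorizations, and this many suffice (Corollary 2).

The randomized SVD uses the same power iteration, so the results apply to it too. We determine the exponent of $u$ exactly, but we do not claim that the polynomial factor is sharp.

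### B. Overview

Section II fixes notation and reviews earlier work. Section III describes the iteration and the model of rounding errors. Section IV states the results, Section V compares some schedules, and Section VI concludes. The main proofs are in the appendices.

## II. Background

### A. Notation and Conventions

The nonzero matrix $A\in\mathbb R^{m\times n}$, $m\ge n$, has singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$. Its left and right singular vectors form the square orthogonal matrices $U$ and $V$. The sample size is $d<n$, and $\|\cdot\|$ is the Euclidean or spectral norm.

For a basis matrix $X$, we write $X_i$ for its first $i$ columns and $X_{[i]}$ for its leading $i\times i$ block. The $k$th coordinate vector is $e_k$, and $\mathrm{fl}$ denotes a computed result. Overflow and underflow are excluded throughout.

### B. Deterministic Methods

Taking several products between orthonormalizations goes back to early work on simultaneous iteration [5]. There the length of a run is limited by keeping a power of an eigenvalue ratio small.

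The closest earlier work is that of Horning and Nakatsukasa [6]. They study subspace iteration with a rational filter that greatly amplifies one eigenvector. They show that one QR factorization makes the later columns nearly orthogonal to that eigenvector, so that the next iterate is well conditioned after column scaling. We use this mechanism. Their analysis assumes a spectral gap, concentrates on one amplified eigenvalue, and orthonormalizes at every step. We need the mechanism at all scales of an arbitrary spectrum and over runs of any length, including runs in which the scaled basis becomes very ill conditioned.

We also use the classical representation of iterated subspaces as graphs, as in [1], [4], [7].

### C. Randomized Methods

The analyses in [1], [3], [4], [8] assume exact arithmetic. The loss caused by omitting orthonormalization is discussed in [9, Section 5.4] and illustrated in [10, Fig. 20.2]. Orthonormalizing after every other product has been used in software on empirical grounds [11], [12].

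Rounding errors in the basic randomized approximation are bounded in [13]. Analyses of the noisy power method [14], [15] allow errors in each product but orthonormalize at each step. We know of no earlier result that gives the attainable accuracy of a general schedule, or that proves for all matrices that alternate factorizations can be omitted.

## III. RU-QLP with an Orthonormalization Schedule

### A. Description

A *schedule* for $s$ products is a list of integers $0=t_0<t_1<\dots<t_r=s$. Its $\nu$th *run* has length $j_\nu=t_\nu-t_{\nu-1}$. Put $A_t=A^T$ for odd $t$ and $A_t=A$ for even $t$.

> **Algorithm 1: Scheduled power iteration**
>
> **Input:** $A$, $\Phi\in\mathbb R^{m\times d}$, and a schedule.
> 1. Set $Y=\Phi$.
> 2. For $t=1,\dots,s$, set $Y\leftarrow A_tY$. If $t\in\{t_1,\dots,t_r\}$, then replace $Y$ by the orthonormal factor of its unpivoted QR factorization.
> 3. Return $Y$.

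We write $\bar P$ for the output in exact arithmetic and $\hat P$ for the computed output.

RU-QLP takes $s=2q+1$. It then factors $A\bar P=QR$ and $R^T=\tilde PL^T$, and sets $P=\bar P\tilde P$, so that $QLP^T=A\bar P\bar P^T$. These last steps are normwise backward stable. The quantity to control is therefore $A\hat P\hat P^T$.

The *index* of the schedule is
$$b=\max_{1\le\nu\le r}\max\{j_\nu/2,\ j_\nu-t_{\nu-1}\}.\tag{1}$$
Equivalently, $b$ is the least number such that
$$j_\nu\le b+\min\{b,t_{\nu-1}\}\quad\text{for all }\nu.\tag{2}$$
Note that $1\le t_1\le b\le s$.

### B. Rounding errors

The upper bounds use only the following columnwise properties.

**(M1)** Each column of $\Phi$ is stored with relative error at most $\epsilon$. Each product satisfies $\|\mathrm{fl}(A_ty)-A_ty\|\le\epsilon\|A\|\|y\|$ for every column $y$.

**(M2)** If the QR routine returns $\hat X$ on input $Z$, then there are a matrix $X$ with orthonormal columns and an upper triangular $R$ such that, for all $k$,
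$$\|(XR-Z)e_k\|\le\epsilon\|Ze_k\|,\qquad \|(\hat X-X)e_k\|\le\epsilon.$$

Conventional multiplication and Householder QR satisfy these with $\epsilon=O(m(\sqrt n+d)u)$, whatever the rank of $Z$ [16, Sections 3.5 and 19.3].

### C. Intuition

Here is a heuristic derivation of (2). Let $d=2$, and let the nonzero singular values be $1$ and $\sigma\ll1$. After $t$ products and a QR factorization, the second column has a component of size about $\max\{\sigma^t,u\}$ along the first singular vector.

After $j$ further products, its components along the two singular vectors are about $\max\{\sigma^t,u\}$ and $\sigma^j$. The second component survives rounding if $\sigma^j\gtrsim u\max\{\sigma^t,u\}$. With $\sigma^b=u$, this is (2).

### D. Computational cost

The cost of the products does not depend on the schedule. Orthonormalizing after all $2q+1$ products adds $q$ factorizations of size $m\times d$ and $q+1$ of size $n\times d$. The schedule $1,3,\dots,2q+1$ keeps only those of size $n\times d$.

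## IV. Theoretical Analysis

Let $G=U^T\Phi$, and assume that $G_{[1]},\dots,G_{[d]}$ are nonsingular. For Gaussian $\Phi$ this holds almost surely. Define
$$K=\|\Phi\|\max_{i\le d}\|G_{[i]}^{-1}\|\ \ge1,\qquad \xi=400\,s\,d\,K^5\epsilon.\tag{3}$$
Neither quantity involves the singular values of $A$.

### A. Bounds for the Nested Subspaces

**Theorem 1.** *Run Algorithm 1 with a schedule of index $b$. Assume (M1), (M2) and $\xi\le1$. Then, for every $i\le d$ with $\sigma_i>0$,*
$$\|\hat P_i\hat P_i^T-\bar P_i\bar P_i^T\|\le\xi\,(\sigma_1/\sigma_i)^b.$$

*Proof.* See Appendix A.

No gap is needed, because the comparison is with the exact iterate from the same starting matrix. For a fixed index, the bound grows only linearly with the number of products.

### B. Bounds for Low-Rank Approximations

**Theorem 2.** *Under the hypotheses of Theorem 1, let $s=2q+1$ and $E=\hat P\hat P^T-\bar P\bar P^T$. Then*
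$$\|AE\|\le2\,\xi^{1/b}\|A\|,\tag{4}$$
*and, for every $k$ with $\sigma_k>0$,*
$$\|EV_k\|\le2\,\xi\,(\sigma_1/\sigma_k)^b.\tag{5}$$

*Proof.* See Appendix B.

By (4), every exact-arithmetic bound on $\|A-A\bar P\bar P^T\|$ holds in floating point after adding $2\xi^{1/b}\|A\|$. Since $E$ has rank at most $2d$, the same is true in the Frobenius norm with this term multiplied by $\sqrt{2d}$. Similarly, (5) transfers bounds on the sines of the principal angles to $V_k$. Neither estimate involves $\sigma_d$, so the sample size may exceed the numerical rank.

**Remark 1.** For even $s$, the same proof gives (4) and (5) with $A^T$ and $U_k$ in place of $A$ and $V_k$. This covers the factor $Q$ of RU-QLP, because appending a run of length one does not change $b$.

### C. The Exponent Cannot Be Improved

For the lower bounds we fix a standard implementation:

- The arithmetic is binary, with $u=2^{-p}$ and rounding to nearest.
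- The inner products in $A_tY$ are accumulated from left to right.
- Orthonormalization uses unblocked Householder QR, with the basis formed by applying the reflectors to the leading columns of the identity.
- The matrix $\Phi$ is standard Gaussian and is rounded on input.

**Theorem 3.** *Fix a schedule of index $b$ with $s=2q+1$, and fix $\delta\in(0,1)$. There are $c,u_0>0$ with the following property. For every precision $u\le u_0$ there is a symmetric $8\times8$ matrix $A$ of rank four, whose entries are zeros and signed powers of two, such that for $d=4$, with probability at least $1-\delta$,*
$$A\bar P\bar P^T=A\qquad\text{but}\qquad\|A-A\hat P\hat P^T\|\ge c\,u^{1/b}\|A\|.$$

*Proof.* See Appendix C.

In exact arithmetic it does not matter which orthonormal basis is passed from one run to the next. In floating point it does.

**Theorem 4.** *Suppose that each computed orthonormal factor is multiplied on the right by a fixed $4\times4$ orthogonal matrix with entries $\pm\frac12$. Then Theorem 3 holds with $b$ replaced by $\max_\nu j_\nu$.*

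*Proof.* See Appendix D.

For the schedule $1,3,\dots,2q+1$ with $q\ge1$, this rotation raises the worst-case error from order $u$ to at least order $\sqrt u$.

**Remark 2.** These are worst-case statements. On other matrices, rounding errors may reintroduce a lost direction, and later runs may then recover it.

### D. Probabilistic Bounds

**Corollary 1.** *If $\Phi$ is standard Gaussian, then with probability at least $1-\delta$,*
$$K\le5d^{3/2}\delta^{-1}\Big(2\sqrt m+\sqrt{2\log(2/\delta)}\Big).$$
*Hence, for $0<\tau<1$, a precision of $b\log_2(2/\tau)+O(\log(ms/\delta))$ bits gives $\|AE\|\le\tau\|A\|$ with that probability.*

*Proof.* The matrix $G$ is standard Gaussian. By [17, Theorem 3.3], $\Pr(\|G_{[i]}^{-1}\|\ge x)\le2.35\sqrt i/x$. Take $x=5d^{3/2}/\delta$ and sum over $i\le d$. By [18, Theorem II.13], $\Pr(\|\Phi\|\ge\sqrt m+\sqrt d+y)\le e^{-y^2/2}$. Take $y=\sqrt{2\log(2/\delta)}$. The last claim follows from (3) and (4). ∎

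By Theorem 3, the coefficient $b$ in this bit count cannot be reduced.

### E. Optimal Schedules

**Corollary 2.** *The least index $b_*$ among schedules with $s$ products and at most $r$ factorizations satisfies*
$$\frac{s}{2r-1}\le b_*\le\Big\lceil\frac{s}{2r-1}\Big\rceil.$$
*A schedule has index one if and only if $t_1=1$ and every run has length at most two. For $s=2q+1$ this requires $q+1$ factorizations, and $1,3,\dots,2q+1$ is the only such schedule with that many.*

*Proof.* By (2), $j_1\le b$ and $j_\nu\le2b$, so $s\le(2r-1)b$. For $\beta=\lceil s/(2r-1)\rceil$, the schedule $\beta,3\beta,5\beta,\dots$, cut off at $s$, has at most $r$ runs and satisfies (2) with $\beta$ in place of $b$. The remaining claims follow from (2) with $b=1$. ∎

Equal spacing has index $s/r$. Shortening the first run to half the length of the others thus nearly doubles the exponent when $r$ is large.

## V. Comparison of Schedules

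The table evaluates (1) for $q=4$ and $u=2^{-53}$. The last column omits polynomial factors and is not a measurement.

| QR after products | Number of QRs | $b$ | $u^{1/b}$ |
|---|---|---|---|
| $1,2,\dots,9$ | 9 | 1 | $1\times10^{-16}$ |
| $1,3,5,7,9$ | 5 | 1 | $1\times10^{-16}$ |
| $2,4,6,8,9$ | 5 | 2 | $1\times10^{-8}$ |
| $2,5,9$ | 3 | 2 | $1\times10^{-8}$ |
| $1,5,9$ | 3 | 3 | $5\times10^{-6}$ |
| $3,6,9$ | 3 | 3 | $5\times10^{-6}$ |
| $3,9$ | 2 | 3 | $5\times10^{-6}$ |
| $9$ | 1 | 9 | $2\times10^{-2}$ |

The second and third schedules have the same run lengths in a different order, and their exponents differ by a factor of two. The fourth and fifth show that the first factorization can also come too early.

## VI. Conclusion

The worst-case accuracy of the power iteration in RU-QLP is $u^{1/b}$, up to polynomial factors, with $b$ given by (1). The first run is limited by the usual rule of thumb, while later runs may be twice as long. In particular, one QR factorization for each application of $A^TA$ keeps the error linear in $u$, provided that the first product is also orthonormalized.

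The factor in (3) is large, and for big matrices in double precision the hypothesis $\xi\le1$ will fail. Finding the true dependence on the dimensions remains open.

## Appendix A: Proof of Theorem 1

Properties (M1) and (M2) are unaffected by scaling and by orthogonal changes of coordinates. We therefore assume $\sigma_1=\|\Phi\|=1$. We represent $y\in\mathbb R^m$ by $U^Ty$, and $x\in\mathbb R^n$ by $V^Tx$ padded with zeros to length $m$. Both $A$ and $A^T$ then act as the $m\times m$ matrix $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_n,0,\dots,0)$. Write $\Sigma=\mathrm{diag}(\Sigma_i,\Sigma_{i,\perp})$ with $\Sigma_i$ of order $i$. Zeroth powers are identity matrices.

Put
$$\eta=\xi/(2K)=200\,s\,d\,K^4\epsilon.$$
Call $i\le d$ *resolved* if $\sigma_i^b\ge\eta$. The resolved indices form an initial segment that contains $1$.

**Graphs.** The *graph* of $T\in\mathbb R^{(m-i)\times i}$ is the range of the oblique projector
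$$H(T)=\begin{bmatrix}I&0\\T&0\end{bmatrix},\qquad\|H(T)\|=\|I-H(T)\|=\sqrt{1+\|T\|^2}.$$
Let $i$ be resolved, and let $T_i(0)$ be the lower block of $G_iG_{[i]}^{-1}$. For real $t\ge0$, the range of $\Sigma^tG_i$ is the graph of
$$T_i(t)=\Sigma_{i,\perp}^t\,T_i(0)\,\Sigma_i^{-t}.$$
Write $H_i(t)=H(T_i(t))$. Since $\|T_i(t)\|\le\|T_i(0)\|$, we have $\|H_i(t)\|\le K$. For $0\le h\le t$,
$$H_i(t)\Sigma^h=\Sigma^hH_i(t-h),\qquad\|(I-H_i(t))\Sigma^h\|\le K\sigma_{i+1}^h.\tag{6}$$
The inequality follows from the identity, because the first $i$ rows of $I-H_i(t-h)$ vanish.

Call a subspace *$\kappa$-accurate at time $t$* if it is the graph of a matrix $T$ with
$$\|(T-T_i(t))\Sigma_i^b\|\le\kappa.$$
If $\kappa\le\eta$, this implies
$$\|(H(T)-H_i(t))\Sigma^h\|\le\eta\,\sigma_i^{h-b}\qquad(0\le h\le b).\tag{7}$$

At a time $t=t_\nu>0$, let $X=[x_1,\dots,x_d]$ be the orthonormal matrix supplied by (M2). At time $0$, let $X=G$. We prove the following by induction over the schedule.

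**Claim.** *For every resolved $i$, the range of $X_i$ is $(t\eta/s)$-accurate at time $t$.*

The claim is trivial at $t=0$. Assume it at time $t$, with graph matrices $\hat T_i$ and projectors $\hat H_i=H(\hat T_i)$. Let the next run have length $j$, and put
$$a=\min\{t,b\},\qquad g=\min\{j-1,a\}.$$
By (2) and $b\ge1$,
$$j-b\le g.\tag{8}$$
Fix a resolved $i$, and define $W$ and $C$ by
$$W=\begin{bmatrix}I\\\hat T_i\end{bmatrix}=X_iC.$$

**Step 1: The basis is graded.** We show that, for $k\le i$ and $0\le h\le a$,
$$\|\Sigma^hx_k\|\le2K\sigma_k^h,\qquad\|e_k^TC\,\Sigma_i^{-h}\|\le4K^2\sigma_k^{-h}.\tag{9}$$
If $t=0$, then $h=0$, $\|x_k\|\le1$ and $C=G_{[i]}^{-1}$, so (9) holds.

Let $t>0$. The first bound is trivial for $k=1$. For $k\ge2$, orthogonality gives $x_k^T\hat H_{k-1}=0$. By (6) and (7),
$$\|\Sigma^hx_k\|\le\|(I-\hat H_{k-1})\Sigma^h\|\le K\sigma_k^h+\eta\sigma_{k-1}^{h-b}\le2K\sigma_k^h.$$

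For the second bound, note that $e_k^TC=x_k^TW$. Let $D$ be the diagonal matrix with entries $\max\{\Sigma_{ll},\sigma_i\}$. The matrix $D^hW\Sigma_i^{-h}$ has upper block $I$ and lower block $\sigma_i^h\hat T_i\Sigma_i^{-h}$. Its norm is therefore at most $\|W\|\le K+1\le2K$.

The identity in (6) gives $H_k(t)=\Sigma^hH_k(t-h)\,\mathrm{diag}(\Sigma_k^{-h},0)$, so $\|D^{-h}H_k(t)\|\le K\sigma_k^{-h}$. Using $x_k=\hat H_kx_k$, (7) and $\eta\le\sigma_i^b$, we obtain
$$\|D^{-h}x_k\|\le K\sigma_k^{-h}+\sigma_i^{-h}\eta\,\sigma_k^{-b}\le K\sigma_k^{-h}+\sigma_i^{b-h}\sigma_k^{-b}\le2K\sigma_k^{-h}.$$
Since $x_k^TW\Sigma_i^{-h}=(D^{-h}x_k)^T(D^hW\Sigma_i^{-h})$, this proves (9).

**Step 2: The errors of one run.** Follow column $k\le i$ through the run. Absorb the difference between $x_k$ and the stored column into the first product. Absorb the backward error of the closing QR factorization into the last product. Since $(1+\epsilon)^3-1\le4\epsilon$, this gives vectors
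$$y_k^{(0)}=x_k,\qquad y_k^{(l)}=\Sigma y_k^{(l-1)}+f_k^{(l)},\qquad\|f_k^{(l)}\|\le4\epsilon\|y_k^{(l-1)}\|\quad(1\le l\le j).$$
Let $X'$ be the orthonormal matrix of (M2) at time $t+j$. Because $R$ is triangular, $y_k^{(j)}$ lies in the range of $X'_i$.

The recurrence gives
$$\|y_k^{(l)}-\Sigma^lx_k\|\le(1+4\epsilon)^l-1\le8s\epsilon\le\eta\le\sigma_k^b.$$
Together with (9), this yields $\|y_k^{(l)}\|\le3K\sigma_k^{\min\{l,a\}}$. Hence
$$\|f_k^{(l)}\|\le12K\epsilon\,\sigma_k^{\min\{l-1,a\}}.\tag{10}$$
The columns of $\Sigma^jX_i+F$ lie in the range of $X_i'$, where $Fe_k=\sum_{l=1}^j\Sigma^{j-l}f_k^{(l)}$.

**Step 3: The new subspace.** Without new errors, the run would produce the graph of $\tilde T=\Sigma_{i,\perp}^j\hat T_i\Sigma_i^{-j}$. The old errors do not grow:
$$\|(\tilde T-T_i(t+j))\Sigma_i^b\|\le(\sigma_{i+1}/\sigma_i)^j\,t\eta/s\le t\eta/s.\tag{11}$$

Let $z=(z_1,z_2)\in\mathbb R^i\times\mathbb R^{m-i}$ be orthogonal to the range of $X_i'$. Put
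$$w=z_1+\tilde T^Tz_2,\qquad\omega=\|\Sigma_i^bw\|,\qquad M=2K\|z_2\|+\omega/\eta.$$
Multiplying $z^T(\Sigma^jX_i+F)=0$ by $C$ gives
$$w^T\Sigma_i^j=-z^TFC.\tag{12}$$

We also have $z^T=[0\ \ z_2^T](I-H(\tilde T))+[w^T\ \ 0]$. By (6), (7) and (11), for $0\le h\le\min\{j,b\}$,
$$\|\Sigma^hz\|\le(K\sigma_{i+1}^h+\eta\sigma_i^{h-b})\|z_2\|+\sigma_i^{h-b}\omega\le M\sigma_i^h.$$
As $\|\Sigma\|=1$, it follows that $\|\Sigma^hz\|\le M\sigma_k^{\min\{h,b\}}$ for all $0\le h\le j$ and $k\le i$.

For $1\le l\le j$ we have $\min\{j-l,b\}+\min\{l-1,a\}\ge g$. Thus (10) gives
$$|z^TFe_k|\le12\,jK\epsilon M\sigma_k^g.$$
Combining this with (12), (8), and (9) for $h=g$, we get
$$\omega=\|z^TFC\Sigma_i^{b-j}\|\le\sum_{k\le i}|z^TFe_k|\,\|e_k^TC\Sigma_i^{-g}\|\le48\,d\,jK^3\epsilon M\le\frac{j\eta}{4sK}M.$$
The right-hand side is at most $\frac{j\eta}{2s}\|z_2\|+\frac\omega4$. Therefore
$$\omega\le(j\eta/s)\,\|z_2\|.\tag{13}$$

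In particular, $z_2=0$ forces $w=0$ and hence $z=0$. The orthogonal complement of the range of $X_i'$ has dimension $m-i$, so it consists of the vectors $(-T'^Tz_2,z_2)$ for some matrix $T'$. The range of $X_i'$ is then the graph of $T'$.

For these vectors $w=(\tilde T-T')^Tz_2$, so (13) says that $\|(\tilde T-T')\Sigma_i^b\|\le j\eta/s$. Adding (11) proves the claim at time $t+j$.

**Step 4: Orthogonal projectors.** At time $s$, let $\Pi_i=\bar P_i\bar P_i^T$ and $\hat\Pi_i=X_iX_i^T$. These projectors have equal rank. For resolved $i$, (7) gives
$$\|\hat\Pi_i-\Pi_i\|=\|(I-\hat\Pi_i)\Pi_i\|=\|(I-\hat\Pi_i)(H_i(s)-\hat H_i)\Pi_i\|\le\eta\sigma_i^{-b}.\tag{14}$$
For unresolved $i$ with $\sigma_i>0$, the bound $\|\hat\Pi_i-\Pi_i\|\le\eta\sigma_i^{-b}$ is trivial, since its right-hand side exceeds one. Finally, (M2) gives
$$\|\hat P_i\hat P_i^T-\hat\Pi_i\|\le3\sqrt d\,\epsilon\le\eta.\tag{15}$$
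Since $2\eta\le\xi$, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

Keep the notation of Appendix A, and put $E_0=\hat\Pi_d-\Pi_d$. This matrix is symmetric and $\|E_0\|\le1$. Let $i$ be the largest resolved index and $H=H_i(s)$. Since $\Pi_dH=H$ and $\hat\Pi_d\hat H_i=\hat H_i$,
$$E_0=(I-\hat\Pi_d)(\hat H_i-H)+E_0(I-H).$$
As $b\le s$, (6) and (7) give
$$\|E_0\Sigma^b\|\le\eta+K\sigma_{i+1}^b\|E_0\|.$$
If $i<d$, then $\sigma_{i+1}^b<\eta$. If $i=d$, then $\|E_0\|\le\eta\sigma_d^{-b}$ by (14). In both cases,
$$\|E_0\Sigma^b\|\le(1+K)\eta\le\xi.$$

The first $k$ columns of $E_0$ thus form a matrix of norm at most $\xi\sigma_k^{-b}$. For a unit vector $x$, Hölder's inequality gives
$$\|\Sigma E_0x\|\le\|\Sigma^bE_0x\|^{1/b}\,\|E_0x\|^{1-1/b}\le\xi^{1/b}.$$
By (15), $\|E-E_0\|\le\xi\le\xi^{1/b}$. This proves (4) and (5). ∎

## Appendix C: Proof of Theorem 3

Take the first run that attains the maximum in (1). Let it start at time $t$ and have length $j$. With $a=\min\{t,b\}$, we have $j=a+b$.

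Let $\theta\le\frac12$ be a power of two, to be chosen later. Put $\mu=\theta u$, and let $\sigma$ be the largest power of two with $\sigma^b\le\mu$. Then
$$2^{-b}\theta u<\sigma^b\le\theta u,\qquad\sigma\ge\mu.\tag{16}$$
Define
$$A=\begin{bmatrix}0_{4\times4}&0\\0&B\end{bmatrix},\qquad B=\begin{bmatrix}1&1&\mu&\sigma\\1&1&\mu&-\sigma\\\mu&\mu&\sigma&0\\\sigma&-\sigma&0&0\end{bmatrix}.$$
In this appendix $x_1,\dots,x_4$ are the *last* four entries of a vector $x\in\mathbb R^8$, and $e_1,\dots,e_4$ are the corresponding coordinate vectors. The symbols $O$ and $o$ refer to $u\to0$ with the schedule, $\Phi$ and $\theta$ fixed.

Put $v=(e_1+e_2)/\sqrt2$ and $w=(e_1-e_2)/\sqrt2$. Then
$$Aw=\sqrt2\,\sigma e_4,\qquad Ae_4=\sqrt2\,\sigma w.$$
On the span of $v$ and $e_3$, the matrix $A$ acts as $\begin{bmatrix}2&\sqrt2\mu\\\sqrt2\mu&\sigma\end{bmatrix}$. Hence $A$ has rank four, $\|A\|\to2$, and $A\bar P\bar P^T=A$ almost surely.

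All multiplications by entries of $A$ are exact. Let
$$S(x)=\mathrm{fl}\big(\mathrm{fl}(x_1+x_2)+\mu x_3\big).$$
The last four entries of $y=\mathrm{fl}(Ax)$ are
$$y_{1,2}=\mathrm{fl}(S(x)\pm\sigma x_4),\quad y_3=\mathrm{fl}\big(\mu\,\mathrm{fl}(x_1+x_2)+\sigma x_3\big),\quad y_4=\sigma\,\mathrm{fl}(x_1-x_2).\tag{17}$$

**Step 1: A lost direction is never regained.** Call a stored matrix *deficient* if all its columns have $x_1=x_2$, or all its columns have $x_4=0$. By (17), a product turns each of these properties into the other.

Householder QR preserves each property. Indeed, with $d=4$, none of the last four rows is a pivot row. These rows undergo identical operations, both in the reduction and in the formation of the basis. Equal rows therefore stay equal, and zero rows stay zero.

So if some iterate is deficient, then $\hat P^Tw=0$ or $\hat P^Te_4=0$. In either case,
$$\|A-A\hat P\hat P^T\|\ge\sqrt2\,\sigma\ge(\theta u)^{1/b}/\sqrt2.\tag{18}$$

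**Step 2: The start of the chosen run.** We show that for almost every $\Phi$ there is $c_1>0$, independent of $\theta$, with the following property. If $\theta\le c_1$ and $u$ is small enough, then every column $x$ stored at time $t$ satisfies
$$|S(x)|\ge c_1\sigma^a.\tag{19}$$
If $t=0$, then $a=0$, and (19) holds because almost surely no column of $\Phi$ is orthogonal to $v$.

Let $t\ge1$. The part of the schedule up to time $t$ has index $b'$ with $1\le b'<b$. In particular, $u=o(\sigma)$. The block structure of $A$ gives
$$A=\lambda v_uv_u^T+\sigma N_u,\qquad N_uv_u=0,$$
where $\lambda\to2$, the unit vector $v_u$ equals $v+O(u)$, and
$$N_u\to N=\sqrt2\,(we_4^T+e_4w^T)+e_3e_3^T.$$
The matrix $N$ is invertible on $\mathcal N=\mathrm{span}\{w,e_3,e_4\}$.

Let the $k$th column $\phi_k$ of $\Phi$ have component $\alpha_k$ along $v$ and projection $z_k$ onto $\mathcal N$. Define
$$\zeta_1=N^tz_1,\qquad\zeta_k=N^t\big(z_k-(\alpha_k/\alpha_1)z_1\big)\quad(k=2,3,4).$$
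Given the $\alpha_k$, these four vectors have a joint density on $\mathcal N^4$. Let $p_2,p_3,p_4$ be the Gram–Schmidt orthonormalization of $\zeta_2,\zeta_3,\zeta_4$. Almost surely,
$$p_k^Tw\ne0,\qquad p_k^Te_3\ne0,\qquad p_k^T\zeta_1\ne0\qquad(k=2,3,4).\tag{20}$$

The vector $A^t\phi_1$ is proportional to $v_u+\sigma^t\big(\zeta_1/(2^t\alpha_1)+o(1)\big)$. For $k\ge2$,
$$\sigma^{-t}A^t\Big(\phi_k-\frac{v_u^T\phi_k}{v_u^T\phi_1}\,\phi_1\Big)\to\zeta_k.$$
Hence the exact basis at time $t$ tends to $v,p_2,p_3,p_4$, up to signs.

The singular vectors of $A$ can be chosen to converge, so $K=O(1)$ almost surely. Apply Theorem 1 to the schedule up to time $t$. Since $u\sigma^{-b'}\to0$, the computed columns have the same limits as the exact ones, up to signs. Moreover, the first computed column is within $O(u)$ of the exact one, up to sign. For that column $|S|\to\sqrt2$. For the $k$th column $x$, with $k\ge2$, there are two cases.

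*Case $t<b$.* Here $a=t$ and $u=o(\sigma^t)$. Up to sign, the first computed column is $v+\sigma^t\big(\zeta_1/(2^t\alpha_1)+o(1)\big)$. By (M2), its inner product with $x$ is $O(u)$. Therefore
$$|v^Tx|=\sigma^t\Big(\frac{|p_k^T\zeta_1|}{2^t|\alpha_1|}+o(1)\Big).$$
Since $S(x)=\sqrt2\,v^Tx+O(u)$, (19) follows from (20).

*Case $t\ge b$.* Here $a=b$. By (20) there is $c_0\in(0,1)$, independent of $\theta$, such that $|x_1|,|x_2|,|x_3|\in[c_0,2]$ for small $u$. All floating-point numbers of magnitude at least $c_0$ are integer multiples of a common power of two that is at least $c_0u$. So either $x_1+x_2=0$ or $|x_1+x_2|\ge c_0u$.

In the first case, $|S(x)|=\mu|x_3|\ge c_0\mu$. In the second, for $\theta\le c_0/8$ and small $u$,
$$|S(x)|\ge(1-u)\big((1-u)c_0-2\theta\big)u\ge c_0u/2\ge c_0\mu.$$
As $\mu\ge\sigma^b$, (19) follows.

**Step 3: The chosen run ends in a deficient matrix.** Follow one column through the run. All its entries are $O(1)$. By (17), each product gives $y_3=O(\sigma)$ and
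$$|y_1+y_2|\ge2(1-u)|S(x)|-2u\sigma|x_4|.$$
Hence $|S(y)|\ge|S(x)|-O(u\sigma)$. By (16), $u\sigma=o(\sigma^a)$. The input $x$ to the last product of the run therefore satisfies
$$|S(x)|\ge c_1\sigma^a/2.$$

Next, put $\Delta(x)=\max\{|x_1-x_2|,|x_4|\}$. Since $S(x)$ is a floating-point number and rounding is to nearest, $|y_{1,2}-S(x)|\le2\sigma|x_4|$. With (17), this gives $\Delta(y)\le4\sigma\Delta(x)$ for each product.

At the start of the run, $\Delta\le M_0:=4\max\{1,\|\Phi\|\}$. Since $j=a+b$, the input to the last product has
$$\sigma|x_4|\le4^{j-1}M_0\,\sigma^j\le4^{j-1}M_0\,\theta u\,\sigma^a.$$
If $\theta<c_1/(4^jM_0)$, this is less than $u|S(x)|/2$. It is then less than half the distance from $S(x)$ to either neighboring floating-point number, so $y_1=y_2=S(x)$. This holds for all four columns. The iterate is deficient, and (18) follows.

**Step 4: The probability.** We have shown that for almost every $\Phi$ there is $\theta_0(\Phi)>0$ such that, for each power of two $\theta<\theta_0(\Phi)$, (18) holds for all small $u$. Fix $\theta$ with $\Pr(\theta<\theta_0(\Phi))\ge1-\delta/2$. By continuity of probability, there is $u_0$ such that (18) holds with probability at least $1-\delta$ for every $u\le u_0$. Since $\|A\|\to2$, the theorem follows. ∎

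## Appendix D: Proof of Theorem 4

Use the construction of Appendix C with $b$ replaced by $\max_\nu j_\nu$. Choose a longest run and put $a=0$, so that again $j=a+b$. The rotation treats all rows alike, so Step 1 is unchanged. Steps 3 and 4 are also unchanged, and only (19) needs proof.

We show by induction that, at the start of each run, every column has $|v^Tx|$ bounded away from zero. This holds almost surely for $\Phi$. Since $A\to2vv^T$, the first column at the end of a run is proportional to $v+o(1)$.

By (M2), the first column of the orthonormal factor is $\pm v+o(1)$, and the other columns have $v^Tx=o(1)$. After the rotation, every column has $|v^Tx|=\frac12+o(1)$. This completes the induction. Since $S(x)=\sqrt2\,v^Tx+O(u)$, (19) holds. ∎
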